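# A Short Convergence Proof for the Triple Momentum Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the theorem of Van Scoy, Freeman, and Lynch that the triple momentum method converges with rate $\rho=1-\sqrt{m/L}$ on $m$-strongly convex functions with $L$-Lipschitz gradient. The proof covers every initial condition and gives the original constant. It consists of one subgradient inequality for an auxiliary convex function, followed by the identity $(a-b)^T(a+b)=\|a\|^2-\|b\|^2$. No integral quadratic constraint, co-coercivity bound, or interpolation theorem is assumed, and the lengthy quadratic expansions of earlier proofs are not needed.**

***Index Terms*—Optimization algorithms, convex analysis, Lyapunov methods.**

## I. Introduction

This letter concerns gradient methods for the problem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\; f(x) \tag{1}$$

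in which $f$ is $m$-strongly convex and $\nabla f$ is $L$-Lipschitz. We write $x_\star$ for the solution.

The classical bound for Nesterov's method reduces the error in function value by the factor $\rho=1-\sqrt{m/L}$ per iteration [1]. Van Scoy, Freeman, and Lynch [2] improved the factor to $\rho^2$ with their triple momentum (TM) method, and this rate was later shown to be optimal [3]. Their proof takes an integral quadratic constraint (IQC) from [4] and combines it with a telescoping argument and a quadratic identity in five vectors, whose verification is left to the reader.

Several other proofs have appeared since. Cyrus *et al.* [5] replace the IQC by a Lyapunov function and three applications of co-coercivity, but keep the quadratic identity. Zhou, So, and Cheng [6] treat the same Lyapunov function through a mirror descent lemma for a shifted objective. The analyses in [7]–[9] rest on the interpolation inequalities of [10], and a factored certificate is given in [11]. We regard [5] and [6] as the simplest of these.

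Our proof rests on two observations. First, the nonquadratic part of the Lyapunov function is the value of a *convex* function $P$ with $P(0)=0$. Scaling its argument by $\rho^2$ therefore scales its value by at most $\rho^2$. Second, the inner product in the subgradient inequality for $P$ pairs the sum and the difference of the same two vectors. Together these prove the contraction in one line. The function $P$ itself is classical [12], [13], and the associated coordinates appear in [14].

Section II states the theorem and Section III proves it. Section IV compares the argument with earlier ones, and Section V concludes. The Appendix shows that the argument also determines the parameters of the method.

*Notation:* The Euclidean norm is $\|\cdot\|$. For $r\in\mathbb{R}$, we set $p_r(y)=\nabla f(y)-r\,(y-x_\star)$.

## II. Main Result

*Definition 1 (Function Class):* For $0<m\le L$, the class $\mathcal{S}_{m,L}$ consists of the differentiable functions $f:\mathbb{R}^n\to\mathbb{R}$ for which $f-\frac m2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz.

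*Definition 2 (TM Method [2]):* Starting from $\xi_0,\xi_{-1}\in\mathbb{R}^n$, the TM method computes, for $k\ge0$,

$$\begin{aligned}
\xi_{k+1}&=(1+\beta)\xi_k-\beta\xi_{k-1}-\alpha\nabla f(y_k)\\
y_k&=(1+\gamma)\xi_k-\gamma\xi_{k-1}\\
x_k&=(1+\delta)\xi_k-\delta\xi_{k-1}
\end{aligned}\tag{2}$$

where $\rho=1-\sqrt{m/L}$ and

$$(\alpha,\beta,\gamma,\delta)=\left(\frac{1+\rho}{L},\ \frac{\rho^2}{2-\rho},\ \frac{\rho^2}{(1+\rho)(2-\rho)},\ \frac{\rho^2}{1-\rho^2}\right).\tag{3}$$

The following result is [2, Th. 1].

*Theorem 1 (Triple Momentum Method):* For every $f\in\mathcal{S}_{m,L}$, all $\xi_0,\xi_{-1}\in\mathbb{R}^n$, and all $k\ge1$,

$$\|x_k-x_\star\|\le c\,\rho^k \tag{4}$$

$$f(x_k)-f(x_\star)\le c^2\,\frac L2\,\rho^{2k} \tag{5}$$

where

$$c=\rho^{-1}\left(\|x_1-x_\star\|^2-\frac{1}{mL}\,p_m(y_0)^Tp_L(y_0)\right)^{1/2}.\tag{6}$$

If $m=L$, then $\rho=0$, and $c\rho^k$ is read with the factor $\rho^{-1}$ cancelled.

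*Corollary 1:* If $m<L$, then $\|\xi_k-x_\star\|\le C\rho^k$ for all $k\ge0$, where $C=\max\{\|\xi_0-x_\star\|,\,(1+\rho)c\}$.

*Proof:* The last line of (2) says that $\xi_k=\rho^2\xi_{k-1}+(1-\rho^2)x_k$. By induction and (4), $\|\xi_k-x_\star\|\le C\rho^{k+1}+(1-\rho)C\rho^k=C\rho^k$. ∎

## III. Analysis

Translate so that $x_\star=0$ and $f(0)=0$. We use only two properties of $f$:

$$h:=f-\tfrac m2\|\cdot\|^2\ \text{ is convex},\qquad f-\tfrac L2\|\cdot\|^2\ \text{ is concave}.\tag{7}$$

The second holds because $(\nabla f(a)-\nabla f(b))^T(a-b)\le L\|a-b\|^2$ by Cauchy–Schwarz. Both functions have value and gradient zero at the origin, so $h\ge0$ and $f\le\frac L2\|\cdot\|^2$. In particular, (4) implies (5).

If $m=L$, then $f=\frac L2\|\cdot\|^2$ and (2) gives $x_k=0$ for $k\ge1$, so the theorem holds. Otherwise, divide $f$, $m$, and $L$ by $L-m$, which changes neither the iterates nor $c$. From now on, $L-m=1$.

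The first lemma concerns only the function.

*Lemma 1 (Convex Potential):* The function

$$P(z)=\sup_{w\in\mathbb{R}^n}\left\{h(z+w)-\tfrac12\|w\|^2\right\}\tag{8}$$

is convex, takes values in $[0,\infty]$, and satisfies $P(0)=0$. If $y\in\mathbb{R}^n$, $u=\nabla h(y)$, and $v=y-u$, then $P(v)$ is finite and

$$P(z)\ge P(v)-u^T(v-z)\qquad\text{for all } z\in\mathbb{R}^n.\tag{9}$$

*Proof:* A supremum of convex functions is convex, and $w=0$ gives $P\ge h\ge0$. The expression in braces is concave in $w$ by (7), since it differs from $f(z+w)-\frac L2\|z+w\|^2$ by an affine function of $w$. For $z=v$, its gradient $\nabla h(v+w)-w$ vanishes at $w=u$. Hence $P(v)=h(y)-\frac12\|u\|^2$, and the case $y=0$ gives $P(0)=0$. For any $z$, take $w=u$ in (8) and use the tangent plane of $h$ at $y=v+u$:

$$P(z)\ \ge\ h(z+u)-\tfrac12\|u\|^2\ \ge\ h(y)+u^T(z-v)-\tfrac12\|u\|^2 .$$

This is (9). ∎

We apply Lemma 1 at the points $y_k$, with

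$$u_k=\nabla h(y_k)=p_m(y_k),\qquad v_k=y_k-u_k=Ly_k-\nabla f(y_k)=-p_L(y_k).$$

The second lemma rewrites the method in these variables.

*Lemma 2 (Sum and Difference):* Let $\sigma=\sqrt{mL}$. For all $k\ge1$,

$$u_k=\sigma(\rho x_k-x_{k+1}),\qquad v_k-\rho^2v_{k-1}=\sigma(\rho x_k+x_{k+1}).\tag{10}$$

*Proof:* We have $\sigma=L(1-\rho)$ and $1/L=1-m/L=\rho(2-\rho)$, so $\alpha=\rho(1+\rho)(2-\rho)$. The three lines of (2) become, in order,

$$\begin{aligned}
\alpha v_k&=\xi_{k+1}+\rho\xi_k &&\text{since } \alpha L=1+\rho,\ \ \alpha L\gamma=\beta,\\
\alpha y_k&=(2\rho+\rho^2)\xi_k-\rho^3\xi_{k-1} &&\text{since } \alpha=2\rho+\rho^2-\rho^3,\ \ \alpha\gamma=\rho^3,\\
\alpha\sigma x_k&=\xi_k-\rho^2\xi_{k-1} &&\text{since } \alpha\sigma=1-\rho^2,\ \ \alpha\sigma\delta=\rho^2.
\end{aligned}$$

By the third line,

$$\alpha\sigma(\rho x_k\pm x_{k+1})=\rho\xi_k-\rho^3\xi_{k-1}\pm(\xi_{k+1}-\rho^2\xi_k).$$

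By the first two lines, the right-hand side is $\alpha(v_k-\rho^2v_{k-1})$ for the plus sign and $\alpha(y_k-v_k)=\alpha u_k$ for the minus sign. ∎

*Proof of Theorem 1:* Let $k\ge1$. Use convexity of $P$ with $P(0)=0$, then (9), and then (10):

$$\begin{aligned}
\rho^2P(v_{k-1})\ \ge\ P(\rho^2v_{k-1})\ &\ge\ P(v_k)-u_k^T(v_k-\rho^2v_{k-1})\\
&=\ P(v_k)+mL\left(\|x_{k+1}\|^2-\rho^2\|x_k\|^2\right).
\end{aligned}\tag{11}$$

Thus $V_k:=mL\|x_k\|^2+P(v_{k-1})$ satisfies $V_{k+1}\le\rho^2V_k$. Taking $z=0$ in (9) gives $P(v_0)\le u_0^Tv_0=-p_m(y_0)^Tp_L(y_0)$, that is, $V_1\le mL\,c^2\rho^2$. Since $P\ge0$,

$$mL\|x_k\|^2\le V_k\le\rho^{2(k-1)}V_1\le mL\,c^2\rho^{2k}.$$

This proves (4), and hence (5). ∎

*Remark 1:* Lemma 2 also shows that (4) is attained, a fact known from [6] and [8]. If $f=\frac m2\|\cdot\|^2$, then $u_k\equiv0$, so $x_{k+1}=\rho x_k$ for $k\ge1$. If $f=\frac L2\|\cdot\|^2$, then $v_k\equiv0$, so $x_{k+1}=-\rho x_k$ for $k\ge1$. In both cases $c=\|x_1\|/\rho$.

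## IV. Comparisons

Table I lists what each proof takes as known and what its reader must then verify. The proofs in [5], [6], [8], and [9] also cover methods other than the TM method.

**TABLE I. Ingredients of Convergence Proofs for the TM Method**

| Proof | Taken as known | To be verified |
|---|---|---|
| [2] | The IQC of [4, Lemma 10] | A quadratic identity in five vectors and a telescoping estimate |
| [5] | Co-coercivity, at three pairs of points | A weighted sum of inequalities and a quadratic identity in four vectors |
| [6] | Co-coercivity of the shifted objective | A mirror descent identity, a contraction estimate under two parameter constraints, and the conversion to (2) |
| [8], [9] | The interpolation inequality, at three pairs of points | The expansion of a weighted sum, with symbolic notebooks supplied |
| This letter | The two properties in (7) | Lemma 1, two linear identities, and a difference of squares |

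There are two savings. First, $P$ is defined and convex on the whole space, so it can be evaluated at $\rho^2v_{k-1}$, a point the method need not visit. That evaluation replaces the weighted sum of inequalities, and the variational formula (8) avoids completing squares. Second, the parameters (3) enter only through the linear identities (10), so they are never substituted into a quadratic form.

Several ingredients come from earlier work.

- The shifted function $h$ is used in [4]–[6]. Along a trajectory, $V_k$ equals the Lyapunov function of [5].
- The existence of $P$ goes back to Moreau [12], and (8) is a deconvolution formula of the kind used by Hiriart-Urruty and Plazanet [13]. Zhao [15] uses a conjugate version of this construction to study gradient descent.
- When $z$ is restricted to points $y'-\nabla h(y')$, inequality (9) is the interpolation inequality of [10], which Lemma 1 therefore proves along the way. Shu and Wang [14, Sec. 2] write that inequality in the same coordinates, up to scaling.
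- The first identity in (10) is the familiar update of the output sequence [6], [8]. Both identities reflect the placement of roots at $\{\rho,\rho^2\}$ and $\{0,-\rho\}$ in [2, Appendix], where it serves to design the method.

Our contribution is the argument (11), which joins the convexity of $P$ to the sum-and-difference form (10). To our knowledge it has not appeared before.

## V. Conclusion

In the variables $u_k$ and $v_k$, the TM method is a pair of linear identities whose inner product is a difference of squares. The assumptions on $f$ make $u_k$ a subgradient at $v_k$ of a nonnegative convex function that vanishes at the origin. These two facts give the convergence theorem of [2] with its original rate and constant, and every step can be checked by hand.

## Appendix

Reading the proof backwards yields the method. This material is not needed for Theorem 1.

Keep the normalization of Section III. In place of (10), require

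$$u_k=b_kx_k-a_kx_{k+1},\qquad v_k-\theta_kv_{k-1}=b_kx_k+a_kx_{k+1}\tag{12}$$

with $a_k,b_k>0$ and $\theta_k\in[0,1]$. The argument in (11) gives

$$a_k^2\|x_{k+1}\|^2+P(v_k)\le b_k^2\|x_k\|^2+\theta_kP(v_{k-1}).\tag{13}$$

Since $u_k+v_k=y_k$, the equations (12) are equivalent to the explicit recursion

$$y_k=2b_kx_k+\theta_k\big(Ly_{k-1}-\nabla f(y_{k-1})\big),\qquad a_kx_{k+1}=b_kx_k+my_k-\nabla f(y_k).$$

This recursion commutes with translations, and so can be run without knowing $x_\star$, when

$$2b_k+\theta_kL=1,\qquad a_k=b_k+m.\tag{14}$$

### A. Constant Parameters

Both terms in (13) contract by $\rho^2$ when $b=\rho a$ and $\theta=\rho^2$. The conditions (14) are equivalent to $a-b=m$ and $a+b=L(1-\theta)$, which now read $a(1-\rho)=m$ and $a=L(1-\rho)$. Hence $a=\sqrt{mL}$ and $\rho=1-\sqrt{m/L}$, and we recover (10).

### B. Time-Varying Parameters

Take $\theta_0=0$ and $b_0=\frac12$, so that $v_{-1}$ is not needed, and set $a_k=b_k+m$ throughout. For $k\ge1$, let $b_k$ be the positive root of $2b+Lb^2/a_{k-1}^2=1$, and put $\theta_k=b_k^2/a_{k-1}^2$. Then (14) holds and $\theta_k<1/L<1$. The right-hand side of (13) at step $k$ is $\theta_k$ times the left-hand side at step $k-1$. Therefore

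$$\|x_N-x_\star\|\le\|x_0-x_\star\|\prod_{k=0}^{N-1}\frac{b_k}{a_k}.$$

This recursion is the information-theoretic exact method of Taylor and Drori [8], in whose notation $\theta_k=A_k/A_{k+1}$ and $a_k=L/\delta_k$.
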